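# Data-Dependent Error Budgets for Precision-Guaranteed Contextual Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Weighted-PAC criterion requires a learned policy to choose a poor action with probability at most $\alpha$ on average over $m$ contexts. Ding, Zhao, Gao and Dong (2026) divide $\alpha$ among the contexts in advance, and argue that sequential likelihood ratio tests leave no other option. We ask whether the division can follow the data, and how many samples this saves. An unrestricted division can inflate the error to $\alpha^{1/2+o(1)}$. We construct two restricted divisions that are valid in finite samples, with unknown variances and under every adaptive sampling strategy. The first gives each context a share proportional to its realized sample size, and nearly matches an oracle that knows every context's difficulty. The second attaches budgets to regions of the parameter space. For equally weighted contexts drawn from an unknown population, it attains the minimal expected sample size to first order as $\alpha\to0$, at every growth rate of $m$. We determine this minimum. For two actions with a small gap, it has a phase transition near $m=\alpha^{-3/4}$. For $k$ actions, every division made in advance can require more than $k$ times as many samples.

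*Key words:* contextual learning, stopping rules, Weighted-PAC, compound decisions, unknown variances

## 1 Introduction

A personalized policy is often judged by the fraction of the population that it serves well. This criterion lets the learner accept more risk in some contexts and less in others. The best division of the risk depends on the unknown performance of the actions, so one would like to choose it while the data arrive.

Ding et al. (2026) develop generalized likelihood ratio (GLR) stopping rules for this criterion that are intended for historical logs, simulations and online experiments alike. Their rules let each of the $m$ contexts contribute $\alpha/m$ to the weighted error. Their Appendix A considers moving budget from easy contexts to hard ones, and concludes that time-uniform calibration forces the division to be fixed before sampling.

This raises two questions. Which data-dependent divisions remain valid under arbitrary adaptive sampling? What is the smallest sample size once they are allowed?

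We make four contributions.

First, we quantify the obstacle. If the division may be chosen freely at the stopping time, the worst-case error is $\alpha^{1/2+o(1)}$ (Proposition 1).

Second, we show that the fixed share $1/m$ can be replaced, up to a constant, by the fraction of the samples that a context has actually received (Theorem 1). The resulting rule competes with an oracle division at every $\alpha$ and for all context weights (Theorem 3).

Third, we construct a rule whose budgets belong to regions of the parameter space (Theorem 2). With it we determine the first-order Weighted-PAC sample size for every growth rate of $m$ (Theorem 5), which is our main result. An alternative parameter value must be ruled out with log-likelihood ratio $\log(1/\alpha)$ only if it occurs in the population. Every other alternative needs only $\log(1/(m\alpha))$. The learner does not have to know which alternatives occur.

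Finally, we find the first-order sample size when a linear model is true but the guarantee may not rely on it (Theorem 6).

## 2 Literature Review

**Contextual best arm identification.** Simchi-Levi et al. (2024) give an asymptotically optimal Weighted-PAC design for randomly arriving contexts. Following them, Gan et al. (2026) pool the GLR evidence across contexts and compare it with $\alpha/t^{3k}$, where $t$ is the total sample size. Both analyses keep $m$ fixed as $\alpha\to0$. In that limit the division has no first-order effect, and the answer is built from single-context characteristic times (Garivier and Kaufmann 2016, Degenne and Koolen 2019, Jourdan et al. 2023). Theorem 5 shows that those times cease to give the answer when $m$ is a power of $1/\alpha$. Kinyanjui et al. (2023) exploit a known list of latent types, whereas our guarantees assume no such structure.

**Bayesian sequential testing.** With a known prior, it is efficient to give up on the smallest gaps and to relax the boundary as a comparison lasts longer (Lai 1988, Jang et al. 2024). Russo and Pacchiano (2026) derive an error allocation proportional to the inverse squared gap, and calibrate it to the prior. Our first rule imitates this allocation without a prior. The lower bound in Theorem 3 is the same kind of two-point argument as theirs.

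**Compound decisions and multiple testing.** Learning across parallel problems goes back to Robbins (1951). Ignatiadis et al. (2024) use it to construct approximate and asymptotic compound e-values. Lemma 1 below is the leave-one-out argument behind adaptive false discovery rate control (Storey et al. 2004, Blanchard and Roquain 2009, Ignatiadis et al. 2026), phrased through the cross-monotonic cost shares of Moulin and Shenker (2001). We extend it to adaptively sampled streams and apply it to sample sizes and parameter regions. To our knowledge, the two stopping rules and the sample sizes for growing $m$ are new.

Section 3 states the problem. Section 4 develops the stopping rules, and Section 5 analyzes their sample sizes. Section 6 gives examples and Section 7 concludes. All proofs are in the Appendix.

## 3 Problem Formulation

There are $k\ge2$ actions and a set $\mathcal X$ of $m$ contexts with known probabilities $p(x)>0$. The *profile* of context $x$ is the vector $\nu_x=(\mu_a,\log\sigma_a^2)_{a\le k}$ of its means and log-variances. It lies in $\Lambda=\mathbb R^{2k}$, which carries the maximum norm. An *instance* is a list $(\nu_x)_{x\in\mathcal X}$.

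**ASSUMPTION 1.** The pair $(X_t,A_t)$ sampled at stage $t$ is measurable with respect to a $\sigma$-algebra $\mathcal F_{t-1}$ that contains the past. Given $\mathcal F_{t-1}$, the observation $Y_t$ is Gaussian with the mean and variance of that pair.

Random arrivals and randomized actions are included in $\mathcal F_{t-1}$. As usual, we may regard the $i$th observation of $(x,a)$ as an entry $Y_i(x,a)$ of an array of independent Gaussian variables (Lattimore and Szepesvári 2020, Section 4.6). Let $N_t(x,a)$ count the observations of $(x,a)$ up to stage $t$.

For a tolerance $\delta\ge0$, action $a$ is a wrong choice on the open set
$$B_a=\Big\{\lambda\in\Lambda:\ \max_{b\ne a}\mu_b(\lambda)-\mu_a(\lambda)>\delta\Big\}.$$
A *procedure* consists of a sampling strategy, a stopping time $\tau$ and a selected policy $\hat\pi$. Its weighted error is
$$\mathrm{Err}=\sum_xp(x)\,\mathbb P\big(\tau<\infty,\ \nu_x\in B_{\hat\pi(x)}\big).\tag{1}$$
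When $\tau$ is finite, this is $1-\mathcal P_{\mathrm I}$ in the notation of Ding et al. (2026).

A procedure is *$\alpha$-valid* if $\mathrm{Err}\le\alpha$ on every instance. It is *preallocated* if there are constants $\alpha_x$ with $\sum_xp(x)\alpha_x\le\alpha$ such that the $x$th probability in (1) is at most $\alpha_x$ on every instance.

Write $L=\log(1/\alpha)$ and $\log_+=\max\{\log,0\}$. For $n\in\mathbb R_+^k$, put $|n|=\sum_an_a$ and
$$I_n(\nu,\lambda)=\sum_an_a\,d_a(\nu,\lambda),$$
where $d_a(\nu,\lambda)$ is the Kullback–Leibler divergence between the laws of action $a$ under $\nu$ and $\lambda$. The all-ones vector is $\mathbf 1$.

## 4 Stopping Rules with Data-Dependent Budgets

### 4.1 Unrestricted Joint Error Control

For $n$ observations with mean $\bar Y$, define the normal-inverse-gamma marginal likelihood
$$q_n=\frac{\Gamma\big(\frac{n+1}2\big)}{\pi^{(n+1)/2}\sqrt{n+1}}\Big(1+\sum_{i\le n}(Y_i-\bar Y)^2+\frac{n\bar Y^2}{n+1}\Big)^{-(n+1)/2}.$$
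Let $M_t(x,\lambda)$ be the product of these quantities over the actions of context $x$, divided by the likelihood of the same observations under $\lambda$. This is a mixture likelihood ratio (Robbins 1970). Thus $M_t(x,\nu_x)$ is a *test martingale*, meaning a nonnegative martingale with initial value one. We use a proper mixture because the scale-invariant process of Wang and Ramdas (2025) is a martingale only in a reduced filtration.

The evidence in context $x$ is $e_t(x)=\max_a\inf_{\lambda\in B_a}M_t(x,\lambda)$. Choosing the budgets freely at the stopping time amounts to the *pooled rule*. It stops when $\sum_xp(x)/e_t(x)\le\alpha$ and selects the maximizing actions.

**PROPOSITION 1.** *The pooled rule always has $\mathrm{Err}\le\sqrt\alpha$. Its worst-case error over $m$, instances and sampling strategies is $\alpha^{1/2+o(1)}$ as $\alpha\to0$.*

The concern of Ding et al. (2026) is therefore justified for this rule. We next identify divisions that lose only a constant factor.

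### 4.2 Calibration of Shared Budgets

A *sharing scheme with total $\beta$* is a family of nonnegative, nonincreasing functions $\varphi_x$ on the subsets of $\mathcal X\setminus x$ such that
$$\sum_{x\in S}\varphi_x(S\setminus x)\le\beta\qquad\text{for all }S\subseteq\mathcal X.$$
The scheme appears only in the proofs, so it may depend on the unknown instance.

**LEMMA 1.** *If a random set $\mathcal S$ contains the contexts independently, each with probability at least $1/2$, then $\sum_x\mathbb E\,\varphi_x(\mathcal S\setminus x)\le2\beta$.*

**LEMMA 2.** *For each $x$, let $M_t(x)$ be a test martingale that changes only when $X_t=x$. Put $\mathcal S_t=\{y:\max_{s\le t}M_s(y)<2\}$. For every sampling strategy and stopping time,*
$$\sum_x\mathbb E\big[\mathbb 1\{\tau<\infty\}\,M_\tau(x)\,\varphi_x(\mathcal S_\tau\setminus x)\big]\le2\beta .$$

Information about the other contexts thus needs only confidence $1/2$, however small $\alpha$ is and however large $m$ is.

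### 4.3 Budgets Proportional to Sample Sizes

Let $n_t(x)=\min_aN_t(x,a)$ be the number of complete rounds in context $x$, and let $R_t=\sum_xn_t(x)$. We handle unknown variances by taking signs:
$$Z_i^{ab}(x)=\operatorname{sign}\big(Y_i(x,a)-Y_i(x,b)\big),\qquad E_n^{ab}(x)=\sum_{j\ge1}\frac1{j(j+1)}\prod_{i\le n}\big(1+2^{-j}Z_i^{ab}(x)\big).$$
The *sample-share rule* certifies action $a$ in context $x$ at stage $t$ if $n_t(x)\ge1$ and
$$\min_{b\ne a}E^{ab}_{n_t(x)}(x)\ \ge\ (k-1)\max\Big\{40,\ \frac{5p(x)}{\alpha}\cdot\frac{R_t}{n_t(x)}\Big\}.\tag{2}$$
It stops when the contexts with no currently certified action have total weight at most $\alpha/2$. It selects certified actions where they exist and arbitrary actions elsewhere.

**THEOREM 1.** *The sample-share rule is $\alpha$-valid under every sampling strategy.*

An equal division corresponds to the boundary $(k-1)p(x)m/\alpha$. In (2), the random ratio $R_t/n_t(x)$ replaces $m$. A sampler can try to enlarge the share of a misleading context, but a long record rarely remains misleading. It can also try to shrink the other shares, but a short record rarely certifies a hard context.

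### 4.4 Budgets Attached to Profiles

Fix a countable partition of $\mathcal X\times\Lambda$ into *cells* $Q$, with positive weights $w(Q)$ that sum to at most one. Context $y$ has *excluded* $Q$ by stage $t$ if, at some stage $0\le s\le t$,
$$M_s(y,\lambda)\ge2\quad\text{for all }\lambda\text{ with }(y,\lambda)\in Q.$$
This holds vacuously if there is no such $\lambda$. Define
$$\hat p_t(x,Q)=p(x)+p\{y\ne x:\ y\text{ has not excluded }Q\text{ by stage }t\}.$$
The *profile rule* certifies action $a$ in context $x$ if
$$M_t(x,\lambda)\ \ge\ \frac{2\,\hat p_t(x,Q)}{\alpha\,w(Q)}\qquad\text{whenever }\lambda\in B_a\text{ and }(x,\lambda)\in Q.\tag{3}$$
It stops when every context has a certified action, and selects those actions.

**THEOREM 2.** *The profile rule is $\alpha$-valid under every sampling strategy.*

The cells $\{x\}\times\Lambda$ with weights $1/m$ recover an equal division, up to the factor two. Cells that span many contexts lower the boundary at alternatives that few contexts resemble.

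## 5 Expected Sample Sizes

In this section the learner chooses the contexts, as in a simulation experiment.

### 5.1 Arbitrary Weights and Precision Levels

Let $\delta=0$, and suppose that each context has a unique best action $*$. Define its standardized gap
$$\rho_x=\min_{a\ne*}\frac{\mu_*-\mu_a}{(\sigma_*^2+\sigma_a^2)^{1/2}},$$
and assume $\rho_x\le1$. Combine the sample-share rule with the following strategy: repeatedly choose an uncertified context with the smallest $n_t(x)/p(x)$, and sample each of its actions once.

For a benchmark, consider the pair of actions that attains $\rho_x$. To *reflect* context $x$, reflect the mean of the noisier of these two actions about the mean of the other. An *oracle* knows the instance, except that each context has been reflected independently with probability $1/2$. It must stop almost surely.

**THEOREM 3.** *There is a universal constant $C$ with the following properties.*

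*(a) If $p(U)\le\alpha/8$, and numbers $\alpha_x\in(0,1]$ satisfy $\sum_{x\notin U}p(x)\alpha_x\le\alpha$, then*
$$\mathbb E\tau\le Ck\Big[m+\sum_{x\notin U}\rho_x^{-2}\log\frac{k\log(4/\rho_x)}{\alpha_x}\Big].$$

*(b) Suppose an oracle has expected weighted error at most $\alpha/64$ and takes, in expectation, $T^*$ samples from the unreflected contexts. Then*
$$\mathbb E\tau\le Ck\big[m+T^*\log\big(k\log(4+T^*)\big)\big].$$

The rule is given neither $U$ nor the $\alpha_x$. For fixed $k$, it matches the oracle up to an iterated logarithm, a constant factor in $\alpha$, and an additive term of order $m$.

### 5.2 The Unstructured Setting

From now on, $p(x)=1/m$ and $\alpha$ is small. Before sampling, split the contexts into at most $L$ groups; a single group is allowed. Let $h=\lceil\log L\rceil$. Divide $\Lambda$ into *regions*: the cubes of side $1/h$ that tile $[-h,h)^{2k}$, and the complement of that box. The cells are the products of a group and a region. Each of these $J$ cells has weight $1/J$.

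We combine the profile rule with the following strategy.

1. Sample every context-action pair $n_0=\lceil L^{1/2}\rceil$ times, and let $\tilde\nu_x$ be the maximum likelihood estimate (MLE) of $\nu_x$. Call a cell *rare* if at most $m/(JL)$ contexts have not excluded it.
2. In each context that has not excluded all rare cells, raise every count to $n_1=\lceil L^{3/2}\rceil$. Let $\ell_x(\lambda)$ be the logarithm of the boundary in (3) at the end of this step.
3. Treat the contexts in turn. For context $x$, minimize $|n|$ over actions $a$ and nonnegative integer vectors with $|n|\le L^2$, subject to
$$I_n(\tilde\nu_x,\lambda)\ge\ell_x(\lambda)+L^{9/10}\qquad\text{for all }\lambda\in B_a.\tag{4}$$
If there is a solution, take $n_b$ further samples of each action $b$. In either case, then sample complete rounds until $x$ has a certified action.

Let $m_r(x,\lambda)$ count the contexts $y$ in the group of $x$ with $\|\nu_y-\lambda\|\le r$. Let $T_r(x)$ be the infimum of $|n|$ over pairs $(a,n)$ such that $\operatorname{dist}(\nu_x,B_a)\ge r$ and
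$$I_n(\nu_x,\lambda)\ \ge\ u_x(\lambda):=\log_+\frac{1+m_r(x,\lambda)}{m\alpha}\qquad\text{for all }\lambda\in B_a.\tag{5}$$

**THEOREM 4.** *Let $K\subset\Lambda$ be compact, and let $r\in(0,1]$ satisfy $\max_a\operatorname{dist}(\nu,B_a)\ge r$ on $K$. There are $C$ and $\alpha_0>0$, depending only on $K,r,k,\delta$, such that for all $\alpha\le\alpha_0$, all $m$, and all instances with profiles in $K$,*
$$\mathbb E\tau\le\sum_xT_r(x)+CmL^{19/20}.$$

To obtain a matching lower bound, draw the profiles independently from a population $G$. Validity is still required on every instance, including those that $G$ cannot produce.

**ASSUMPTION 2.** The support $\Theta$ of $G$ is compact. If $\delta=0$, every profile in $\Theta$ has a unique best action. For each $a$, we have $\Theta\cap\overline{B_a}=\overline{\Theta\cap B_a}$.

For $\delta=0$, the last condition follows from the others. For a given compact $\Theta$, it holds for all but countably many $\delta>0$. Indeed, it can fail only if $\delta$ is a local maximum value of some $\max_{b\ne a}\mu_b-\mu_a$ on $\Theta$.

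For $\gamma\in[0,\infty]$, define
$$c_\gamma(\nu)=\min_a\ \inf\left\{|n|:\ \begin{array}{ll}I_n(\nu,\lambda)\ge(1-\gamma)_+&\text{for all }\lambda\in B_a,\\ I_n(\nu,\lambda)\ge1&\text{for all }\lambda\in B_a\cap\Theta\end{array}\right\}.\tag{6}$$

**THEOREM 5.** *Suppose Assumptions 1 and 2 hold, $\alpha\to0$, and $(\log m)/L\to\gamma$.*

*(a) Every sequence of $\alpha$-valid procedures, even with knowledge of $G$, satisfies*
$$\liminf\frac{\mathbb E\tau}{mL}\ge\int c_\gamma\,dG.$$

*(b) The profile rule with Steps 1–3 and a single group, which does not use $G$, satisfies*
$$\lim\frac{\mathbb E\tau}{mL}=\int c_\gamma\,dG.$$

*(c) Every sequence of preallocated procedures satisfies $\liminf\mathbb E\tau/(mL)\ge\int c_0\,dG$.*

The constant $c_0$ is the usual characteristic time with unknown variances. For $\gamma\ge1$, (6) is the design problem of Chernoff (1959) for a learner who is told that the profile lies in $\Theta$. Hence about $1/\alpha$ contexts suffice to exploit any structure in $\Theta$, such as clusters or equal variances, without assuming it. If $\Theta$ already contains the least favorable alternatives, there is no first-order gain.

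### 5.3 The Structured Linear Setting

Suppose that $\mu_a(\nu_x)=\mathbf f(x)^{\mathsf T}\boldsymbol\beta(a)$, with observed features $\mathbf f(x)\in[-1,1]^d$. The coefficients $\boldsymbol\beta(a)$ and variances $\sigma^2(a)$ are fixed and unknown. The learner wants to benefit from this model while remaining $\alpha$-valid if it is false. Form the groups by cutting the feature cube into $\lfloor L^{1/d}\rfloor^d$ equal subcubes.

**THEOREM 6.** *Let $\delta>0$. Uniformly in $m$ and the features, the infimum of $\mathbb E\tau$ over $\alpha$-valid procedures is*
$$\log_+\Big(\frac1{m\alpha}\Big)\sum_xc_0(\nu_x)+o(mL).$$
*The profile rule with Steps 1–3 and these groups attains this expression.*

## 6 Examples

### 6.1 Widely Varying Gaps

Let $k=2$, $\delta=0$ and $\alpha\le1/16$. Assign the standardized gaps $i/m$, $1\le i\le m$, to equally weighted contexts in random order.

Under preallocation, the hardest context has $\alpha_x\le2\alpha$ with probability at least $1/2$. Inequality (10) in the Appendix then gives
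$$\mathbb E\tau\ge\frac{m^2}8\log\frac1{8\alpha}.$$
For the sample-share rule, put $z=\alpha m/8$ and apply Theorem 3(a) with $U=\{i\le z\}$ and $\alpha_i=(z/i)^2$. This choice is feasible because $\sum_{i>z}i^{-2}\le2/z$. It gives
$$\mathbb E\tau=O\big(m\alpha^{-1}\log\log(1/\alpha)\big).$$
At fixed $\alpha$, the dependence on $m$ falls from quadratic to linear.

### 6.2 One Superior Action

Let $\delta=0$ and let all variances equal one. In each context, one uniformly chosen action has mean $\Delta$ and the others have mean zero. The learner knows none of this.

Take $k=2$ and $\Delta\le2$. The second constraint in (6) is $|n|\Delta^2/2\ge1$. For the first, an equal split is optimal by symmetry and concavity, and it yields $\inf_{B_a}I_n=\frac{|n|}2\log(1+\Delta^2/4)$. Therefore
$$c_\gamma=\max\Big\{\frac{2(1-\gamma)}{\log(1+\Delta^2/4)},\ \frac2{\Delta^2}\Big\}.$$
The cost per context decreases linearly until $\gamma=1-\Delta^{-2}\log(1+\Delta^2/4)$, and is constant afterwards. As $\Delta\to0$, the transition tends to $3/4$ and the saving tends to a factor of four.

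For general $k$ and $\gamma\ge1$, the constraints are $(n_*+n_b)\Delta^2/2\ge1$ for $b\ne*$. Sampling only the best action solves them, so $c_\gamma=2/\Delta^2$ for every $k$. By contrast, the unit-variance alternatives alone force $1/n_*+1/n_b\le\Delta^2/2$ in the definition of $c_0$. Hence
$$c_0/c_\gamma\ \ge\ \big(1+\sqrt{k-1}\big)^2>k.$$

## 7 Conclusions

A Weighted-PAC error budget can be divided in response to the data, under any adaptive sampling strategy. Sharing it by sample size nearly matches an oracle division. Sharing it by parameter region gives the exact first-order sample size for every growth rate of the number of contexts.

The validity results hold in finite samples and for arbitrary weights. The exact sample sizes assume equal weights, fixed $k$ and controllable contexts, and their lower-order terms may be large at conventional values of $\alpha$. The profile rule uses a number of cells that is exponential in $k$. We have not run simulations.

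# Appendix

## A Proofs of Theoretical Claims

We use two standard inequalities (Lattimore and Szepesvári 2020). *Ville's inequality* states that a nonnegative supermartingale with initial value one ever reaches $z$ with probability at most $1/z$. The *Bretagnolle–Huber inequality* states that $P(A^c)+P'(A)\ge\frac12e^{-\mathrm{KL}(P,P')}$ for every event $A$.

### A.1 Proof of Proposition 1

We begin with estimates that are also needed later.

**LEMMA 3.** *Let $K\subset\Lambda$ be compact. There are constants $C$ and $c(r)>0$, for $r>0$, such that the following hold for all $\nu,\nu'\in K$ and $\lambda\in\Lambda$.*

*(i) $I_n(\nu',\lambda)\ge(1-C\varepsilon)I_n(\nu,\lambda)-C\varepsilon|n|$ whenever $\|\nu-\nu'\|\le\varepsilon$.*

*(ii) $I_{\mathbf 1}(\nu,\lambda)\ge c(r)$ whenever $\|\nu-\lambda\|\ge r$.*

*(iii) If context $x$ has count vector $N\ge2\cdot\mathbf 1$ and MLE $\hat\nu\in K$, then $\log M_t(x,\lambda)\ge I_N(\hat\nu,\lambda)-C\log|N|$.*

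*(iv) Let $\nu_x\in K$, $0<\varepsilon\le1$ and $j\ge2$. Except with probability $C\varepsilon^{-2}e^{-j\varepsilon^2/C}$, the MLE is within $\varepsilon$ of $\nu_x$ for every count vector $N\ge j\mathbf 1$.*

**Proof.** For one action, put $A=(\sigma^2+(\mu-\mu_\lambda)^2)/\sigma_\lambda^2$. Then
$$2d_a=A-1-\log(\sigma^2/\sigma_\lambda^2)\ge A-1-\log A\ge A/2-\log2 .$$
The derivatives of $A$ with respect to $\mu$ and $\log\sigma^2$ are at most $A/\sigma$ and $A$ in absolute value. Hence $\log(1+d_a(\cdot,\lambda))$ is Lipschitz on the convex hull of $K$, uniformly in $\lambda$. This gives (i).

The function $I_{\mathbf 1}$ is continuous, vanishes only on the diagonal, and tends to infinity with $\|\lambda\|$ uniformly over $K$. This gives (ii).

The log-likelihood ratio of $\hat\nu$ to $\lambda$ equals $I_N(\hat\nu,\lambda)$. By Stirling's formula, the maximized log-likelihood of $n$ observations exceeds $\log q_n$ by $\log n+O(1)$, uniformly for MLEs in a compact set. This gives (iii).

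Part (iv) follows by summing Gaussian and chi-square Chernoff bounds over the sample sizes of each action. ∎

An error in context $x$ implies $e_\tau(x)\le M_\tau(x,\nu_x)$. On $\{\tau<\infty\}$, the Cauchy–Schwarz inequality therefore bounds the weight of the erroneous contexts by
$$\Big(\sum_x\frac{p(x)}{e_\tau(x)}\Big)^{1/2}\Big(\sum_xp(x)M_\tau(x,\nu_x)\Big)^{1/2}.$$
Optional stopping and Jensen's inequality give $\mathrm{Err}\le\sqrt\alpha$.

For the converse, fix a profile $\nu'$ in which action 1 exceeds every other action by more than $\delta$. Let $D=\inf_{\lambda\in B_1}I_{\mathbf 1}(\nu',\lambda)>0$. For small $\varepsilon>0$, choose $\nu\in B_1$ with a unique best action and $I_{\mathbf 1}(\nu',\nu)<D+\varepsilon$. Give this profile to an even number $m$ of equally weighted contexts, and put $j=\lceil L/(2D)\rceil$.

Call a context *misleading* if its MLE after $j$ rounds lies in a fixed small ball around $\nu'$. A change of measure to $\nu'$ and the law of large numbers show that this event has probability $q\ge e^{-j(D+2\varepsilon)}$ for small $\alpha$. By Lemma 3, a misleading context has evidence at least $e^{j(D-\varepsilon)}$ for action 1. Its evidence for any other action $b$ is at most one, because its MLE lies in $B_b$.

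Visit the contexts in order and sample $j$ rounds in each. Leave a context at that point if it is misleading, belongs to the first half, and fewer than $g=\lfloor m\alpha e^{j(D-\varepsilon)}/2\rfloor$ contexts have been left in this way. Otherwise, continue until its evidence reaches $2/\alpha$. This takes finitely many rounds by Lemma 3.

After the last context the pooled sum is at most $\alpha$, so the rule stops. For $\alpha<1/2$ it cannot stop during the first half, because unvisited contexts have evidence one. Thus
$$\mathrm{Err}\ge\frac{\mathbb E\min\{\mathrm{Bin}(m/2,q),g\}}m\ \longrightarrow\ \frac12\min\{q,\alpha e^{j(D-\varepsilon)}\}\quad\text{as }m\to\infty.$$
The limit is at least a constant multiple of $\alpha^{1/2+\varepsilon/D}$, and $\varepsilon$ is arbitrary. ∎

### A.2 Proofs of Lemmas 1 and 2

For Lemma 1, monotonicity lets us assume that each inclusion probability equals $1/2$. The event $x\in\mathcal S$ is independent of $\mathcal S\setminus x$, so
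$$\sum_x\mathbb E\,\varphi_x(\mathcal S\setminus x)=2\,\mathbb E\sum_{x\in\mathcal S}\varphi_x(\mathcal S\setminus x)\le2\beta.$$

For Lemma 2, set $v_t(y)=M_t(y)/2$ if $y\in\mathcal S_t$, and $v_t(y)=1$ otherwise. This is a stopped martingale truncated at one. It is therefore a supermartingale, and $v_0(y)=1/2$.

Let $F_x(v)$ be the expectation of $\varphi_x$ at a random subset of $\mathcal X\setminus x$ that omits each $y$ independently with probability $v(y)$. The function $F_x$ is nonnegative, and it is affine and nondecreasing in each coordinate. At each stage only one context moves, and that context is known in advance. Hence $M_t(x)F_x(v_t)$ is a nonnegative supermartingale.

At $v=v_t$, the random set is contained in $\mathcal S_t\setminus x$, so $F_x(v_t)\ge\varphi_x(\mathcal S_t\setminus x)$. Optional stopping bounds the sum in Lemma 2 by $\sum_xF_x(v_0)$, and Lemma 1 applies. ∎

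### A.3 Proof of Theorem 1

It suffices to treat $\delta=0$. We may also assume that best actions are unique. Indeed, ties can be broken by arbitrarily small perturbations that keep suboptimal actions suboptimal. For each finite $T$, the probability $\mathbb P(\tau\le T,\hat\pi(x)=a)$ is continuous in the instance, so the bound passes to the limit.

Fix a context and omit it from the notation. For $a\ne*$, put
$$\theta_a=\mathbb EZ_1^{*a}\in(0,1),\qquad V_n^a=\prod_{i\le n}(1+\theta_aZ_i^{*a}).$$
Let $c$ minimize $\theta_a$, and put $\theta=\theta_c$ and $H=2/\theta^2$. For every $u$ we have $\mathbb E[(1+uZ_1^{*a})/(1+\theta_aZ_1^{*a})]=1$. Also, $\mathbb E[1+\theta Z_1^{*c}]=1+\theta^2$. Consequently,
$$\bar M_n=\frac1{k-1}\sum_{a\ne*}\frac{E_n^{a*}}{V_n^a},\qquad W_n=\frac{\bar M_n}{20}+\frac{19}{40}\Big(\frac{E_n^{*c}}{V_n^c}+\frac{V_n^c}{(1+\theta^2)^n}\Big)$$
are test martingales in $n$. They depend only on the array of this context, so they are independent across contexts.

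Suppose a wrong action $a$ is certified with $n$ rounds. Then $E_n^{a*}>1$, which forces $\sum_{i\le n}Z_i^{*a}<0$. Hence $V_n^a\le(1-\theta_a^2)^{n/2}\le e^{-n/H}$, and (2) gives
$$\bar M_n\ge e^{n/H}\max\Big\{40,\frac{5p(x)R_t}{\alpha n}\Big\}.\tag{7}$$
In particular, $W_n\ge2$. If instead the best action is certified with $n<H$, the arithmetic-geometric mean inequality gives
$$W_n\ge\tfrac{19}{20}\sqrt{40}\,(1+\theta^2)^{-n/2}\ge\tfrac{19}{20}\sqrt{40}/e>2.$$

Let $\mathcal S=\{y:W_n(y)<2\text{ for all }n\}$. By Ville's inequality, $\mathcal S$ satisfies the hypothesis of Lemma 1. We have just shown that every certified $y\in\mathcal S$ has $n_t(y)\ge H_y$.

Define the nondecreasing set function
$$\Psi(S)=\min_{U:\,p(U)\le\alpha/2}\ \sum_{y\in S\setminus U}H_y .$$
At the stopping time, the uncertified contexts have weight at most $\alpha/2$. Therefore $R_\tau\ge n_\tau(x)+\Psi(\mathcal S\setminus x)$. Since $e^{n/H}/n\ge1/H$, (7) shows that a wrong certification in context $x$ at time $\tau$ implies
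$$\bar M_{n_\tau(x)}(x)\ge\frac{p(x)}{\varphi_x(\mathcal S\setminus x)},\qquad\text{where}\quad\varphi_x(S)=\min\Big\{\frac{p(x)}{40},\ \frac\alpha5\cdot\frac{H_x}{H_x+\Psi(S)}\Big\}.\tag{8}$$

These functions form a sharing scheme with total $\alpha/80+\alpha/5$. To see this, fix $S$ and let $U$ attain $\Psi(S)$. The members of $S\cap U$ contribute at most $\alpha/80$. For $x\in S\setminus U$ we have $H_x+\Psi(S\setminus x)\ge\Psi(S)$, so these members contribute at most $\alpha/5$ in total.

The process $\bar M(x)$ is independent of $\mathcal S\setminus x$. By Ville's inequality, (8) has probability at most $\mathbb E\varphi_x(\mathcal S\setminus x)/p(x)$. Adding the uncertified contexts and using Lemma 1,
$$\mathrm{Err}\le\frac\alpha2+2\Big(\frac\alpha{80}+\frac\alpha5\Big)<\alpha.\qquad∎$$

### A.4 Proof of Theorem 2

Let $Q_x$ be the cell containing $(x,\nu_x)$, and define
$$\varphi_x(S)=\frac{\alpha\,w(Q_x)}2\cdot\frac{p(x)}{p(x)+p\{y\in S:Q_y=Q_x\}}.$$
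Summing cell by cell shows that this is a sharing scheme with total $\alpha/2$.

Take $M_t(x)=M_t(x,\nu_x)$ in Lemma 2. A context $y\in\mathcal S_\tau$ has not excluded $Q_y$. Hence
$$\hat p_\tau(x,Q_x)\ge p(x)+p\{y\in\mathcal S_\tau\setminus x:Q_y=Q_x\}.$$
If the selection in context $x$ is wrong, (3) applies at $\lambda=\nu_x$ and gives $M_\tau(x)\varphi_x(\mathcal S_\tau\setminus x)\ge p(x)$. Lemma 2 now yields $\mathrm{Err}\le\alpha$. ∎

### A.5 Proof of Theorem 3

*Part (a).* Use the notation of Section A.3. With $\Phi$ the standard normal distribution function, $\theta=2\Phi(\rho_x)-1\ge0.68\rho_x$. Thus $H_x\le5\rho_x^{-2}$. Define
$$\xi_x=\max_{a\ne*}\ \sup_{n\ge0}\Big\{\frac\theta2\sum_{i\le n}(\theta_a-Z_i^{*a})-\frac{n\theta^2}8\Big\}.$$
Hoeffding's lemma and Ville's inequality give $\mathbb P(\xi_x>z)\le ke^{-z}$, so $\mathbb E\xi_x\le1+\log k$.

Choose $j=j_x$ such that $u=2^{-j}\in(\theta/4,\theta/2]$. We have $\log(1+uZ)\ge uZ-u^2$ and $\sum_{i\le n}Z_i^{*a}\ge3n\theta/4-2\xi_x/\theta$. Therefore, for all $n$ and $a\ne*$,
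$$\log E_n^{*a}\ge\frac n{8H_x}-\xi_x-\log\big(j(j+1)\big).$$

Suppose that at least $T$ rounds are executed. Consider a selection of context $x$ among the first $T$ rounds, made when its count is $n$. The uncertified contexts then have weight above $\alpha/2$, so the selection rule gives $n\le2p(x)T/\alpha$. After $T$ rounds, the contexts in $U$ have therefore received at most $|U|+T/4$ rounds.

If $x\notin U$ and $n\ge H_x$, the failure of (2) for the best action gives
$$\frac n{8H_x}\le\xi_x+\log\big(kj(j+1)\big)+\log\max\Big\{40,\frac{5p(x)T}{\alpha H_x}\Big\}.$$
The last term is at most $\log(160/\alpha_x)+\alpha_xp(x)T/(32\alpha H_x)$. Hence
$$n\le8H_x\Big[\xi_x+\log\frac{160\,kj(j+1)}{\alpha_x}\Big]+\frac{\alpha_xp(x)T}{4\alpha}.\tag{9}$$
This also holds when $n<H_x$. Applying (9) at the last selection of each context and summing,
$$T\le m+\frac T2+8\sum_{x\notin U}H_x\Big[\xi_x+\log\frac{160\,kj_x(j_x+1)}{\alpha_x}\Big].$$
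This bounds the number of rounds on every sample path. Each round uses $k$ samples and $j_x=O(\log(4/\rho_x))$, so taking expectations proves (a).

*Part (b).* Assume $T^*<\infty$. Let $\varepsilon_x$ be the oracle's error probability in context $x$. Let $s_x$ be its expected number of samples there, given that $x$ is unreflected, so that $T^*=\frac12\sum_xs_x$.

Reflection makes the original best action wrong. It changes the law of one action, with divergence at most $4\rho_x^2$ per observation. Apply the Bretagnolle–Huber inequality and Wald's identity to the two laws obtained by conditioning on whether $x$ is reflected. This gives $2\varepsilon_x\ge\frac12e^{-4\rho_x^2s_x}$, that is,
$$s_x\ge\frac1{4\rho_x^2}\log_+\frac1{4\varepsilon_x}.\tag{10}$$

The set $U=\{x:\varepsilon_x>1/8\}$ has weight at most $\alpha/8$. Outside $U$, we have $\log(1/(4\varepsilon_x))\ge\max\{\log2,\frac13\log(1/\varepsilon_x)\}$. Thus (10) gives
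$$\sum_{x\notin U}\rho_x^{-2}\le12T^*,\qquad\sum_{x\notin U}\rho_x^{-2}\log(1/\varepsilon_x)\le24T^*.$$
The first bound also implies $\log(4/\rho_x)\le2\log(4+T^*)$ outside $U$. Apply (a) with $\alpha_x=\varepsilon_x$. ∎

### A.6 Proof of Theorem 4

Apply Lemma 3 to the closed unit neighborhood of $K$. All estimates below hold for large $L$, uniformly in $m$ and the instance. Note that $J\le L^2$ and $u_x\le L+\log2$. By Lemma 3(ii), $T_r(x)=O(L)$.

*Steps 1 and 2.* At most $J\cdot m/(JL)=m/L$ contexts enter Step 2. The two steps therefore use $O(mL^{1/2})$ samples.

For $i\in\{0,1\}$, call $y$ an *$i$-outlier* if the MLE from the first $n_i$ array entries of each action is farther than $r/4$ from $\nu_y$. Let $\mathcal E$ be the event that there are at most $m/(2JL)$ 0-outliers and at most $\alpha m$ 1-outliers. Markov's inequality and Lemma 3(iv) give
$$\mathbb P(\mathcal E^c)\le CJL\,e^{-L^{1/2}/C}+Ce^{L-L^{3/2}/C}.$$

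Fix a cell $Q$ and a point $(x,\lambda)\in Q$. Contexts outside the group of $x$ exclude $Q$ vacuously. Call a context in this group *near* if its profile is within $r/2$ of the region of $Q$. The unbounded region has no near contexts, and the cubes have diameter at most $r/2$. Hence there are at most $m_r(x,\lambda)$ near contexts.

A context in the group that is neither near nor an $i$-outlier excludes $Q$ once it has $n_i$ rounds. This follows from Lemma 3(ii) and (iii), because $n_ic(r/4)-C\log(kn_i)\ge\log2$. On $\mathcal E$ there are thus two cases at the end of Step 2.

- If $Q$ is not rare, then $m_r(x,\lambda)\ge m/(2JL)$, so $\hat p(x,Q)\le1\le2JL\,m_r(x,\lambda)/m$.
- If $Q$ is rare, only near contexts and 1-outliers can have failed to exclude it, so $\hat p(x,Q)\le(1+m_r(x,\lambda))/m+\alpha$.

In both cases,
$$\ell_x(\lambda)\le u_x(\lambda)+O(\log L).\tag{11}$$
Since $\hat p_t$ is nonincreasing, a certified context stays certified while the others are sampled.

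*Step 3 on a good event.* Let $\mathcal E_x$ be the event in Lemma 3(iv) with $j=n_0$ and $\varepsilon=L^{-1/5}$. Its complement has probability at most $CL^{2/5}e^{-L^{1/10}/C}$. Work on $\mathcal E\cap\mathcal E_x$.

Take a pair $(a,n)$ allowed in the definition of $T_r(x)$ with $|n|\le T_r(x)+1$. Put $n_b'=\lceil n_b+L^{19/20}\rceil$. By Lemma 3(i) and (ii), for all $\lambda\in B_a$,
$$I_{n'}(\tilde\nu_x,\lambda)\ge u_x(\lambda)+c(r)L^{19/20}-O(L^{4/5}).$$
By (11), $(a,n')$ satisfies (4). The pair $(a^\circ,n^\circ)$ chosen in Step 3 therefore has $|n^\circ|\le T_r(x)+O(L^{19/20})$.

After these samples, the count vector dominates $n^\circ$, and the MLE is within $2L^{-1/5}$ of $\tilde\nu_x$. Since $\ell_x\le L+O(\log L)$, Lemma 3(i) and (iii) give
$$\log M_t(x,\lambda)\ge\ell_x(\lambda)+L^{9/10}-O(L^{4/5})\ge\ell_x(\lambda)\qquad\text{for all }\lambda\in B_{a^\circ}.$$
Thus $a^\circ$ is certified without further rounds.

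*Step 3 off the good event.* Let $\zeta_x$ be the least $j\ge2$ such that all MLEs with counts $N\ge j\mathbf 1$ are within $r/2$ of $\nu_x$. Lemma 3(iv) gives $\mathbb E\zeta_x^2\le C$. Choose $a$ with $\operatorname{dist}(\nu_x,B_a)\ge r$. For a sufficiently large constant $C'$, after $j\ge\zeta_x+C'L$ further rounds we have
$$\inf_{\lambda\in B_a}\log M_t(x,\lambda)\ge c(r/2)\,j-C\log(kj+kn_1+L^2)\ge\log(2J/\alpha).$$
This certifies $a$. Step 3 therefore always uses at most $L^2+k(\zeta_x+C'L+1)$ samples in context $x$.

The probability of $(\mathcal E\cap\mathcal E_x)^c$ decays faster than every power of $L$. By the Cauchy–Schwarz inequality, this event contributes $o(1)$ to the expected cost of context $x$. Summing over contexts completes the proof. ∎

### A.7 Proof of Theorem 5

For each $\alpha$ in a sequence tending to zero, consider a procedure and a distinguished context. Let $\mathbb P_\lambda$ be the law when that context has profile $\lambda$, with the distribution of the other profiles held fixed. Let $N$ be its final count vector, $\hat a$ its selected action, and
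$$\mathrm{err}(\lambda)=\mathbb P_\lambda(\tau<\infty,\lambda\in B_{\hat a}).$$
The next lemma is a change-of-measure bound for several correct answers, in the spirit of Degenne and Koolen (2019).

**LEMMA 4.** *Let $\psi:\Lambda\to[0,1]$. Suppose that every $\lambda$ is the limit of a sequence $\lambda_\alpha$ with $\mathrm{err}(\lambda_\alpha)\le\alpha^{\psi(\lambda)-o(1)}$. If $\nu_\alpha\to\nu$ and $\mathbb P_{\nu_\alpha}(\tau<\infty)=1$, then*
$$\liminf\frac{\mathbb E_{\nu_\alpha}|N|}L\ge\min_a\inf\big\{|n|:I_n(\nu,\lambda)\ge\psi(\lambda)\text{ for all }\lambda\in B_a\big\}.$$

**Proof.** Let $A>0$ be smaller than the right side. For each $a$, every $n$ with $|n|\le A$ strictly violates some constraint. By compactness, there are $\varepsilon>0$ and finite sets $F_a\subset B_a$ such that each such $n$ has $I_n(\nu,\lambda)<\psi(\lambda)-2\varepsilon$ for some $\lambda\in F_a$.

For $\lambda\in F_a$, let $D_\lambda$ be the log-likelihood ratio of $\nu_\alpha$ to $\lambda_\alpha$ at time $\tau$. It equals $I_N(\nu_\alpha,\lambda_\alpha)$ plus $k$ centered random walks evaluated at the counts $N_b$. Their increments have bounded variances. By Kolmogorov's maximal inequality, $D_\lambda=I_N(\nu,\lambda)+o_{\mathbb P}(L)$ on $\{|N|\le AL\}$. Hence
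$$\begin{aligned}\mathbb P_{\nu_\alpha}(|N|\le AL)&\le o(1)+\sum_a\sum_{\lambda\in F_a}\mathbb P_{\nu_\alpha}\big(\hat a=a,\ D_\lambda\le(\psi(\lambda)-\varepsilon)L\big)\\&\le o(1)+\sum_a\sum_{\lambda\in F_a}\alpha^{\varepsilon-\psi(\lambda)}\,\mathrm{err}(\lambda_\alpha)\ \longrightarrow\ 0.\end{aligned}$$
The second line uses a change of measure and the fact that $\lambda_\alpha$ eventually lies in the open set $B_a$. ∎

*Parts (a) and (c).* We may restrict attention to procedures with $\mathbb E\tau<\infty$. Choose the distinguished context uniformly at random and draw the other profiles from $G$. Then $\mathbb E\tau/m=\int\mathbb E_\nu|N|\,dG(\nu)$. Validity on every instance gives
$$\mathrm{err}(\lambda)\le\min\{1,m\alpha\}\quad\text{for all }\lambda,\qquad\int\mathrm{err}\,dG\le\alpha.$$

For $\lambda\in\Theta$, choose balls around $\lambda$ that shrink slowly enough to have $G$-mass at least $1/L$ for small $\alpha$. Each contains a point $\lambda_\alpha$ with $\mathrm{err}(\lambda_\alpha)\le\alpha L$. Lemma 4 therefore applies for $G$-almost every $\nu$, with $\psi=1$ on $\Theta$ and $\psi=(1-\gamma)_+$ elsewhere. Fatou's lemma gives (a).

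For a preallocated procedure, $\mathrm{err}(\lambda)\le m^{-1}\sum_x\alpha_x\le\alpha$ for every $\lambda$. Taking $\psi\equiv1$ gives (c).

*Part (b).* By Assumption 2 and compactness, the hypothesis of Theorem 4 holds with $K=\Theta$ for all $r\le r_0$, for some $r_0>0$. Let $\Theta^r$ be the closed $r$-neighborhood of $\Theta$.

Define $\bar T_r(\nu)$ as $T_r(x)$ was defined, with $\nu$ in place of $\nu_x$ and with the right side of (5) replaced by $L+\log2$ on $\Theta^r$ and by $\log_+(1/(m\alpha))$ elsewhere. Then $T_r(x)\le\bar T_r(\nu_x)$. By Lemma 3(ii) at radius $r_0$, the ratio $\bar T_r/L$ is bounded on $\Theta$, uniformly in $r\le r_0$ and small $\alpha$. Both $\bar T_r$ and $c_\gamma$ are Borel functions, because the infima can be restricted to rational $n$.

Fix $\nu\in\Theta$ and a feasible pair $(a,n)$ in (6). By Assumption 2 and continuity, $I_n(\nu,\cdot)\ge1$ on $\Theta\cap\overline{B_a}$. In particular $\nu\notin\overline{B_a}$, so $D=\inf_{B_a}I_{\mathbf 1}(\nu,\cdot)$ is positive.

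For $\varepsilon>0$, put $n'=n+\varepsilon\mathbf 1$. The compact sets $\Theta^r\cap\overline{B_a}$ decrease to $\Theta\cap\overline{B_a}$ as $r\to0$. Thus, for small $r$,
$$I_{n'}(\nu,\cdot)\ge1+\varepsilon D/2\ \text{ on }\Theta^r\cap B_a,\qquad I_{n'}(\nu,\cdot)\ge(1-\gamma)_++\varepsilon D\ \text{ on }B_a.$$
For such $r\le\operatorname{dist}(\nu,B_a)$ and small $\alpha$, the pair $(a,Ln')$ is feasible for $\bar T_r(\nu)$. It follows that
$$\limsup_{r\to0}\ \limsup_{\alpha\to0}\ \bar T_r(\nu)/L\le c_\gamma(\nu).$$
The procedure does not depend on $r$. Theorem 4 and the reverse Fatou lemma, applied first in $\alpha$ and then in $r$, give $\limsup\mathbb E\tau/(mL)\le\int c_\gamma\,dG$. Theorem 2 and part (a) give the reverse inequality. ∎

### A.8 Proof of Theorem 6

All profiles lie in a fixed compact set $K$. A best action $a$ satisfies $\operatorname{dist}(\nu,B_a)\ge\delta/2$, so Lemma 3(ii) bounds $c_0$ on $K$ by a constant $A$. If $(a,n)$ is feasible for $c_0(\nu)$, then Lemma 3(i) gives
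$$\inf_{B_a}I_n(\nu',\cdot)\ge1-C\|\nu-\nu'\|(1+|n|)$$
for $\nu'$ near $\nu$. Rescaling $n$ shows that $c_0$ is continuous on $K$.

*Upper bound.* A feasible pair for $c_0(\nu)$ with $|n|\le A+1$ has $I_{\mathbf 1}(\nu,\cdot)\ge1/(A+1)$ on $B_a$. By uniform continuity, this forces $\operatorname{dist}(\nu,B_a)\ge2r$ for some $r\in(0,1]$ that does not depend on $\nu\in K$.

Profiles within a group differ by $o(1)$. For such a pair at $\nu=\nu_x$ and small $\alpha$, we therefore have $m_r(x,\lambda)=0$ on $B_a$. Hence $T_r(x)\le c_0(\nu_x)\log_+(1/(m\alpha))$, and Theorem 4 gives the upper bound.

*Lower bound.* Suppose it fails. Then there are $\varepsilon>0$, a sequence $\alpha\to0$, valid procedures with finite expected sample sizes, and contexts $x=x_\alpha$ whose expected sample sizes are at most
$$c_0(\nu_x)\log_+\big(1/(m\alpha)\big)-\varepsilon L.$$
Pass to a subsequence on which $\nu_x\to\nu$ and $(\log m)/L\to\gamma\in[0,\infty]$. Vary the profile of $x$ while keeping the other profiles fixed. Validity gives $\mathrm{err}(\lambda)\le\min\{1,m\alpha\}$ for every $\lambda$.

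Lemma 4 with $\psi\equiv(1-\gamma)_+$ shows that the expected sample size in context $x$ is at least $\big((1-\gamma)_+c_0(\nu)-o(1)\big)L$. Since $c_0$ is continuous, this is a contradiction. ∎
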